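\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{algpseudocode,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{The Critical Dimension of Substitute States for Continuous-Time Linear Quadratic Output Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
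\maketitle

\begin{abstract}
Model-free algorithms for linear quadratic output feedback replace the unmeasurable state by the state of a filter chosen without knowledge of the plant. This paper determines, asymptotically in the plant order, how large that filter must be. Consider positive definite weights and all minimal plants with $m$ inputs, $p$ outputs and order at most $n$ whose optimal closed-loop poles lie in a given compact connected region. For stable linear time-invariant filters, and constant gains that reproduce the optimal state feedback exactly, there is a sharp threshold at dimension $(m+p)\rho n$. Here $\rho>1$ is the normalized integral of the largest group delay available in the region. At $1+\eps$ times the threshold, an explicit filter bank makes projected policy iteration on noise-free data return a controller whose cost, under white noise matched to the weights, is within a factor $1+e^{-cn}$ of the LQG optimum for every plant in the class. At $1-\eps$ times the threshold, every filter, whatever its poles and structure, admits a stable plant on which all such gains are exponentially suboptimal, both under noise and from some initial state without noise. For large $n$, this applies to the filters of dimension at most $(m+p)n$ in current use. The plants in this converse are close to uncontrollable ones. For well-conditioned plants and arbitrary linear features of the past, the same threshold is shown to govern near-optimal state reconstruction.
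\end{abstract}

\section{Introduction}\label{sec1}

The Linear Quadratic Regulator (LQR) can be learned even when neither the state nor the model of the plant is available. The usual device is a substitute state. The input and output are passed through a stable filter, and the true state turns out to be an unknown linear function of the filter state. Policy iteration (PI) and value iteration then proceed as under state feedback. The theory permits any stable filter poles and regards surplus filter coordinates as waste. This paper asks how the filter must be chosen if the learned controller is to perform well outside the experiment that produced it.

In discrete time, input-output histories serve as substitute states in \cite{Lewis}, and the work in \cite{XieDT} removes their redundant directions by a projection. In continuous time, Kreisselmeier's filter \cite{Kreis}, of dimension $(m+p)n$, underlies the learning algorithms in \cite{Rizvi,LinHuang,LiYi}. Xie, Ni, Yang and Xu \cite{Xie} use this filter with a replica of the observation error, project it by a QR decomposition, and obtain algorithms that remain feasible with several outputs. They name the remaining redundancy as an obstacle for high-dimensional plants. Subsequent work selects $(m+1)n$ coordinates from data \cite{Chen1} or generates them directly \cite{Chen2}. The resulting controllers agree with the optimal state feedback once the observation error has vanished. That error reappears whenever the plant is disturbed or restarted, and the replica in \cite{Xie} matches it only for the initial state of the training run. Its cost is known to decay with the waiting time before the loop is closed \cite{Chen2}, but its dependence on the filter and on $n$ has, to our knowledge, not been determined. This question differs from learning with noisy data \cite{Bosso,Lee}, because it persists when the data are perfect.

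The closest results on pole selection concern orthonormal rational bases in system identification \cite{Heuberger}. For a given pole region, the work in \cite{LiMo} shows that Tsuji points give the best convergence rate as the number of basis functions grows. In the present problem the plant order grows in proportion to the filter dimension, the reconstruction must be exact, and the filter may couple the channels arbitrarily. A different quantity then decides the answer.

Three questions are addressed, in Sections \ref{sec3}, \ref{sec4} and \ref{sec5}: which filter suffices, whether any smaller filter can work, and whether other linear features of the past can do better. The answers are expressed through one number $\rho>1$, which depends only on a region containing the optimal closed-loop poles. The weights are positive definite, the noise intensities are matched to them, and $n$ is large. The contributions are as follows.
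\begin{itemize}
\item An explicit filter of dimension at most $(1+\eps)(m+p)\rho n$ is constructed. With this filter and noise-free data, the projected PI of \cite{Xie} converges to a controller whose cost under noise is at most $1+e^{-cn}$ times the linear quadratic Gaussian (LQG) optimum (Theorem \ref{thmA}). The bound covers unstable plants and involves no controllability or observability margin.

\item No stable linear time-invariant filter of dimension at most $(1-\eps)(m+p)\rho n$ has this property. For some stable plant, every constant gain that reproduces the optimal state feedback loses a factor $e^{cn}$, both under noise and in the noise-free cost from some initial state (Theorem \ref{thmB}). Thus the dimension $(m+p)n$ is too small in the worst case, however the poles are tuned.

\item For well-conditioned plants, the same threshold separates near-optimal state reconstruction from a loss by at least a constant factor. Here arbitrary linear features of the past and arbitrary decoders are allowed (Proposition \ref{propC}).
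\end{itemize}
For closed-loop poles with damping ratio at least $\zeta$ and natural frequency in $[\omega_1,\omega_2]$, Section \ref{sec6} gives
\begin{equation}\label{sector}
\rho=1+\frac1\pi\ln\frac1\zeta+\frac1{\pi\zeta}\ln\frac{\omega_2}{\omega_1}.
\end{equation}

\textbf{Notation.} Let $q:=m+p$. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. For a rational matrix $f$, let $[f]:=\frac1{2\pi}\int_\R f(\ii\omega)f(\ii\omega)^*d\omega$, $\|f\|_2^2:=\tr[f]$ and $\|f\|_\infty:=\sup_\omega\|f(\ii\omega)\|$. The mean over the unit circle is $\langle\cdot\rangle$. A set or list of complex numbers is \emph{symmetric} if it is invariant under conjugation.

\section{Problem Formulation and Preliminaries}\label{sec2}

\subsection{Problem Formulation}
Consider the real plant and cost functional
\begin{equation}\label{plant}
\dot x_t=Ax_t+Bu_t,\quad y_t=Cx_t,\qquad J(x_0,u)=\int_0^\infty(y_t^\top Qy_t+u_t^\top Ru_t)\,dt,
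\end{equation}
with $(A,B)$ controllable, $(A,C)$ observable and $Q,R\succ0$. After rescaling $u$ and $y$, take $Q=I_p$ and $R=I_m$. Write $w_t:=[u_t^\top,y_t^\top]^\top$ and $G(s):=C(sI-A)^{-1}B$. The optimal law is $u=-K_xx$ with cost $x_0^\top Px_0$, where $K_x=B^\top P$ and $P\succ0$ solves
\begin{equation}\label{ARE}
A^\top P+PA+C^\top C-PBB^\top P=0.
\end{equation}
The designer knows a bound $n$ on the order and a region containing the eigenvalues of $A_K:=A-BK_x$.

\begin{assumption}[Pole region]\label{as1}
The set $\Omega$ is a compact, connected, symmetric subset of the open right half-plane with more than one point.
\end{assumption}

This assumption is in force throughout. Such a set meets the real axis, and the unit of time is chosen so that $1\in\Omega$. Let $\sigma:=\min_{\mu\in\Omega}\mathrm{Re}\,\mu$. Let $\mathscr P_n$ be the class of plants \eqref{plant} of order at most $n$ for which all eigenvalues of $-A_K$ lie in $\Omega$.

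\begin{definition}
A \emph{filter} of dimension $D$ is a real system $\dot\eta_t=\cA\eta_t+\cB w_t$, $\eta_0=0$, with $\cA\in\R^{D\times D}$ Hurwitz. Its state is a \emph{substitute state} for a plant if there is a matrix $S$ with $x_t=S\eta_t$ for all inputs when $x_0=0$. A gain $K\in\R^{m\times D}$ is \emph{exact} if $K\eta_t=K_xx_t$ for all inputs when $x_0=0$.
\end{definition}

With $O=[O_u,O_y]:=K(sI-\cA)^{-1}\cB$, exactness means
\begin{equation}\label{exact}
O_u(s)+O_y(s)G(s)=K_x(sI-A)^{-1}B.
\end{equation}
The controller $u=-K\eta$ is evaluated in two ways. Its noise-free cost from $x_0$ is written $J(x_0,K)$, and its \emph{transient ratio} is
$$\cT(K):=\sup_{x_0\neq0}\frac{J(x_0,K)}{x_0^\top Px_0}.$$
Its \emph{noise cost} $\cJ(K)$ is the stationary mean of $\|Cx_t\|^2+\|u_t\|^2$ when $\dot x=Ax+B(u+d^u)$ and $y=Cx+d^y$. Here $d^u,d^y$ are independent unit white noises, so their intensities before rescaling are $R^{-1}$ and $Q^{-1}$. Let $\cJ^*$ be the least noise cost of any causal stabilizing controller designed with full knowledge of the plant.

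\begin{problem}\label{P1}
Given $M>1$, find the least dimension $D_n(M)$ of a single filter on which every plant in $\mathscr P_n$ has an exact gain with $\cJ(K)\le M\cJ^*$. Construct such a filter, and compute the gain from input-output data.
\end{problem}

\subsection{Model-Based LQG Control}
Let $\Pi\succ0$ solve $A\Pi+\Pi A^\top+BB^\top-\Pi C^\top C\Pi=0$, and set
$$L:=\Pi C^\top,\qquad A_L:=A-LC,\qquad Z:=\Pi+P^{-1}.$$
The separation theorem \cite{ZDG} gives
\begin{equation}\label{Jstar}
\cJ^*=\tr(B^\top PB)+\tr(K_x\Pi K_x^\top)=\tr(K_xZK_x^\top).
\end{equation}
By \eqref{ARE}, the matrix $-P^{-1}$ solves the same Riccati equation as $\Pi$. Subtracting the two equations gives $A_LZ+ZA_-^\top=0$, where $A_-:=A_L+ZC^\top C=-P^{-1}A_K^\top P$. Hence $A_L$ is similar to $A_K$. In state coordinates with $Z=I$,
\begin{equation}\label{diss}
A_L+A_L^\top+C^\top C=0.
\end{equation}
These facts are classical \cite{JS}.

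\begin{lemma}\label{le1}
If $K$ is exact for a plant in $\mathscr P_n$, then $u=-K\eta$ is internally stabilizing, and the following assertions hold.
\begin{itemize}
\item[\textup{(a)}] $\cJ(K)=\tr(B^\top PB)+\|O\|_2^2$.
\item[\textup{(b)}] $J(x_0,K)=x_0^\top Px_0+\|(K_x-O_yC)(sI-A)^{-1}x_0\|_2^2$.
\item[\textup{(c)}] $\cT(K)\le2+4n\cJ(K)/\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
The feedbacks $-K\eta$ and $-K_xx$ agree on the reachable subspace of the joint system with state $(x,\eta)$. They therefore give the same closed-loop eigenvalues, namely those of $A_K$ and $\cA$.

Completing the square with \eqref{ARE} shows that each cost exceeds its state feedback value by the mean, or the integral, of $\|u+K_xx\|^2$. By \eqref{exact}, the signal $u+K_xx=K_xx-K\eta$ equals $O_ud^u-O_yd^y$ under noise. Without noise its Laplace transform is $(K_x-O_yC)(sI-A)^{-1}x_0$. This proves (a) and (b).

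For (c), attach the Kalman filter $\dot{\hat x}=A\hat x+Bu+Lf$, with $\hat x_0=0$ and $f:=y-C\hat x$. In closed loop, the map $W$ from $f$ to $(u,C\hat x)$ is stable and strictly proper. Under noise, $f$ is unit white noise and $x-\hat x$ is orthogonal to $\hat x$, so $\|W\|_2^2\le\cJ(K)$. Without noise, $f_t=Ce^{A_Lt}x_0$ and $w=Wf+(0,f)$. Take $Z=I$, so that $\|x_0\|^2\le x_0^\top Px_0$. By \eqref{diss}, $\|f\|_{L_2}=\|x_0\|$ and
$$\|C(\ii\omega I-A_L)^{-1}\|_F^2=2\,\mathrm{Re}\tr(\ii\omega I-A_L)^{-1}\le2n/\sigma.$$
Thus $\|w\|_{L_2}\le\big(1+\sqrt{2n\cJ(K)/\sigma}\big)\|x_0\|$, which gives (c).
\end{proof}

\subsection{The Redundancy Factor}
\begin{definition}
The \emph{redundancy factor} of $\Omega$ is
$$\rho:=\frac1{2\pi}\int_\R\max_{\mu\in\Omega}\tau_\mu(\omega)\,d\omega,\qquad \tau_\mu(\omega):=\frac{\mathrm{Re}\,\mu}{|\ii\omega-\mu|^2}+\frac{\mathrm{Re}\,\mu}{|\ii\omega-\bar\mu|^2}.$$
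\end{definition}
The function $\tau_\mu$ is the group delay, per pole, of the all-pass system with poles $-\mu,-\bar\mu$. Each $\tau_\mu/2\pi$ is a probability density, and these densities are not all equal, so $\rho>1$. An integral of the same form, Shtarkov's sum, measures redundancy in universal coding \cite{Shtarkov}.

The map $z(s):=(s-1)/(s+1)$ takes the right half-plane to the unit disc. For $|a|<1$, let
$$\mathsf p_a(\theta):=\frac{1-|a|^2}{|e^{\ii\theta}-a|^2},\qquad h_a:=\frac{\mathsf p_a+\mathsf p_{\bar a}}2,\qquad h:=\max_{a\in z(\Omega)}h_a.$$
The function $h$ is continuous, positive and even. Conformal invariance of harmonic measure gives $\rho=\langle h\rangle$.

\begin{lemma}\label{le2}
For every $\rho'<\rho$ there are finitely many real harmonic polynomials $\varphi_l$, positive on the closed unit disc, such that $\varphi_l(\bar z)=\varphi_l(z)$, $\sum_l\varphi_l=1$ and $\sum_l\max_{z(\Omega)}\varphi_l>\rho'$.
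\end{lemma}

\begin{proof}
The functions $h_a$, $a\in z(\Omega)$, are even and equicontinuous. Hence the circle can be partitioned into symmetric pairs of short arcs $I_l$, with points $a_l\in z(\Omega)$ such that $\sum_l\langle\mathbf 1_{I_l}h_{a_l}\rangle>\rho'$. Let $\varphi_l$ be the harmonic extension of the Fej\'er mean of $\mathbf 1_{I_l}$, of a common degree. These functions are positive and symmetric, and they sum to one. As the degree grows, $\varphi_l(a_l)=\langle\varphi_lh_{a_l}\rangle$ tends to $\langle\mathbf 1_{I_l}h_{a_l}\rangle$.
\end{proof}

\section{A Substitute State of Asymptotically Optimal Dimension}\label{sec3}
This section bounds the noise sensitivity of a filter bank by a single matrix norm. It then chooses poles that make this norm exponentially small on all of $\mathscr P_n$, and shows that projected PI attains the bound.

\subsection{State Parameterization by Orthonormal Filter Banks}
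For a symmetric list $\lambda_1,\dots,\lambda_N$ in the open right half-plane, set
$$\Lambda(s):=\prod_{j=1}^N(s+\lambda_j),\qquad\Theta(s):=\prod_{j=1}^N\frac{s-\lambda_j}{s+\lambda_j}.$$
Let $(A_s,b_s)$ be a real controllable single-input pair with characteristic polynomial $\Lambda$. Normalize its Gramian so that $A_s+A_s^\top+b_sb_s^\top=0$. The \emph{orthonormal bank} is the filter $\cA=I_q\otimes A_s$, $\cB=I_q\otimes b_s$. Every real strictly proper matrix $X$ with $q$ columns and $\Lambda X$ polynomial has the form $X=S(sI-\cA)^{-1}\cB$, and then $[X]=SS^\top$.

\begin{lemma}\label{le3}
Let $\delta:=\|Z^{-1/2}\Theta(-A_L)Z^{1/2}\|$. If $\delta<1$, the orthonormal bank provides a substitute state $x_t=S\eta_t$ with
\begin{equation}\label{SS}
SS^\top\preceq\Pi+\frac{\delta^2}{1-\delta^2}Z.
\end{equation}
\end{lemma}

\begin{proof}
Take $Z=I$ and put $T:=\Theta(-A_L)$. By \eqref{diss}, $A-(L-C^\top)C=-A_L^\top$. Hence the two observers
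$$X_+:=(sI-A_L)^{-1}[B,L],\qquad X_-:=(sI+A_L^\top)^{-1}[B,L-C^\top],$$
one stable and one antistable, both satisfy the rational identity
\begin{equation}\label{obs}
X\begin{bmatrix}I\\G\end{bmatrix}=(sI-A)^{-1}B.
\end{equation}
So does the combination
$$X:=(I-TT^\top)^{-1}\big((I-\Theta T)X_++T(\Theta I-T^\top)X_-\big),$$
because its two coefficients add up to $I$. Since $\Theta(s)\Theta(-s)=1$, the matrix polynomial $\Lambda(s)(I-\Theta(s)T)$ vanishes when $s$ is replaced by $A_L$. It is therefore divisible by $sI-A_L$. Likewise, $\Lambda(s)(\Theta(s)I-T^\top)$ is divisible by $sI+A_L^\top$. Thus $\Lambda X$ is a polynomial, $X=S(sI-\cA)^{-1}\cB$ for some $S$, and \eqref{obs} says that $x_t=S\eta_t$.

It remains to compute $[X]$. Put $\Delta:=[0,I]-CX_+$ and $Y:=(sI+A_L^\top)^{-1}C^\top$. Multiplication by $sI+A_L^\top$ shows that $X_--X_+=-Y\Delta$. Therefore
$$X=X_+-V\Delta,\qquad V:=(I-TT^\top)^{-1}T(\Theta I-T^\top)Y.$$
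Here $(\Theta I-T^\top)Y$ is stable and strictly proper, by the divisibility above. The equation $A_L\Pi+\Pi A_L^\top+BB^\top+LL^\top=0$ gives $[X_+]=\Pi$. On the imaginary axis it also gives
$$\Delta X_+^*=-C(sI-A_L)^{-1}\Pi,\qquad\Delta\Delta^*=I.$$
The cross term $V\Delta X_+^*$ is stable and $O(s^{-2})$, so its integral vanishes and $[X]=\Pi+[V]$.

By \eqref{diss}, $[\Theta Y]=[Y]=I$. The decomposition $\Theta Y=(\Theta I-T^\top)Y+T^\top Y$ into stable and antistable parts is orthogonal, so $[(\Theta I-T^\top)Y]=I-T^\top T$. It follows that $[V]=TT^\top(I-TT^\top)^{-1}$, which proves \eqref{SS}.
\end{proof}

\begin{remark}
Combining two observers through a delay is the idea of the finite-time observer in \cite{Engel}, and minimum-variance reconstruction over a finite window is treated in \cite{Han}. In Lemma \ref{le3}, the all-pass function $\Theta$ takes the place of the delay.
\end{remark}

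\subsection{Selection of the Filter Poles}
Fix $\eps\in(0,1)$. The Poisson integrals $h^\kappa(\theta):=\langle\mathsf p_{\kappa e^{\ii\theta}}h\rangle$ tend to $h$ uniformly as $\kappa\uparrow1$. Choose $\kappa<1$ with $(1+\eps)h^\kappa\ge(1+\eps/2)h$, and define $\theta_j\in(-\pi,\pi)$ and $\lambda_j$ by
\begin{equation}\label{poles}
N:=\lfloor(1+\eps)\rho n\rfloor,\qquad\int_{-\pi}^{\theta_j}h\,d\theta=2\pi\rho\,\frac{j-\frac12}N,\qquad z(\lambda_j)=\kappa e^{\ii\theta_j},\qquad j=1,\dots,N.
\end{equation}
The list is symmetric because $h$ is even.

\begin{lemma}\label{le4}
For the poles \eqref{poles} there is $c>0$, depending only on $\Omega$ and $\eps$, such that $\delta\le e^{-cn}$ for all sufficiently large $n$ and all plants in $\mathscr P_n$.
\end{lemma}

\begin{proof}
The empirical distribution of the $\theta_j$ converges to $h\,d\theta/(2\pi\rho)$. Hence $n^{-1}\sum_j\mathsf p_{z(\lambda_j)}\to(1+\eps)h^\kappa$ uniformly. Let $\mu_i\in\Omega$ be the eigenvalues of $-A_L$, and let $\Psi(s):=\prod_i(s-\mu_i)/(s+\mu_i)$. These eigenvalues form a symmetric list, so for large $n$,
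\begin{equation}\label{dom}
\sum_j\mathsf p_{z(\lambda_j)}\ge(1+\eps/3)nh,\qquad\sum_i\mathsf p_{z(\mu_i)}=\sum_ih_{z(\mu_i)}\le nh.
\end{equation}
As functions of $z$, both $\Theta$ and $\Psi$ are finite Blaschke products. For $z=re^{\ii\theta}$ and $r\uparrow1$,
$$-\ln\left|\frac{z-a}{1-\bar az}\right|=\frac12\ln\left(1+\frac{(1-|a|^2)(1-r^2)}{|z-a|^2}\right)=(1-r)\mathsf p_a(\theta)(1+o(1)),$$
uniformly in $\theta$ and in $a$ from a compact subset of the disc. By \eqref{dom}, there are therefore $r<1$ and $c_1>0$, independent of $n$ and of the plant, such that $z(\Omega)\subset\{|z|<r\}$ and $|\Theta/\Psi|\le e^{-c_1n}$ on $|z|=r$.

Let $\psi$ be the sum of the principal parts of $\Theta/\Psi$ at its poles in the disc. Cauchy's formula on $|z|=r$ gives $|\psi|\le e^{-c_1n}/(1-r)$ on $|z|=1$. Moreover, $\Theta=\Psi\psi+\Psi\psi_1$, where $\Psi\psi$ and $\psi_1$ are analytic on the closed disc.

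Take $Z=I$. The matrix $z(-A_L)$ is a contraction by \eqref{diss}, and $\Psi$ annihilates it by the Cayley--Hamilton theorem. Von Neumann's inequality states that an analytic function of a contraction has norm at most the maximum modulus of that function on the circle. Applied to $\Psi\psi$, it gives $\delta\le e^{-c_1n}/(1-r)$.
\end{proof}

\subsection{Policy Iteration Algorithm}
Algorithm \ref{al1} uses the projection and the iteration of \cite{Xie}. It differs in two respects. The filter is the bank \eqref{poles}, and the replica $\chi_t:=e^{A_st}b_s$ serves only to remove the unknown initial state from the data. A smooth input is \emph{persistently exciting} of order $k$ on an interval if the components of $u,\dot u,\dots,u^{(k-1)}$ are linearly independent there.

\begin{algorithm}
\caption{Projected PI on an Orthonormal Bank}\label{al1}
\begin{algorithmic}
\State \textbf{Data collection:} Sample $u,y,\eta,\dot\eta,\chi$ along one noise-free trajectory to form the matrices $U_0,Y_0,E_0,E_1,\Xi$. Multiply the first four on the right by $I-\Xi^\dagger\Xi$.
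\State \textbf{Projection:} By a rank-revealing QR decomposition, find $F_1$ whose rows form an orthonormal basis of $\mathrm{im}(E_0)$. Set $\Phi_0=F_1E_0$, $\Phi_1=F_1E_1$ and $\cB_F=F_1\cB[I_m,0]^\top$.
\State \textbf{Initialization:} Choose a gain $K^0$ that stabilizes the projected system, as in \cite{Xie}.
\For{$i=0,1,2,\dots$}
\State With $\Gamma^i:=\Phi_1-\cB_F(K^i\Phi_0+U_0)$, solve for $\Sigma^i$ in
\begin{equation}\label{PI}
(\Gamma^i)^\top\Sigma^i\Phi_0+\Phi_0^\top\Sigma^i\Gamma^i+Y_0^\top Y_0+(K^i\Phi_0)^\top K^i\Phi_0=0.
\end{equation}
\State Set $K^{i+1}=\cB_F^\top\Sigma^i$. The corresponding controller is $u=-K^{i+1}F_1\eta$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{pr1}
Suppose that $\delta<1$ and that the input is persistently exciting of order $(q+1)N$ on a compact interval $[0,t_f]$. For every initial state and every sufficiently fine uniform sampling grid, $K^iF_1$ converges to an exact gain $K^\circ$, and
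$$\cJ(K^\circ)\le\frac{\cJ^*}{1-\delta^2}.$$
\end{proposition}

\begin{proof}
Let $\mathcal V$ be the space of filter states reachable from rest. For now, let the rows of $F_1$ be any orthonormal basis of $\mathcal V$. By Lemma \ref{le3}, the reachable subspace of the joint system is $\{(Sv,v):v\in\mathcal V\}$. In the coordinates $\phi=F_1v$ it carries a controllable system $\dot\phi=\cA_F\phi+\cB_Fu$. The matrix $\bar S:=SF_1^\top$ satisfies
\begin{equation}\label{inter}
\bar S\cA_F=A\bar S,\qquad\bar S\cB_F=B,
\end{equation}
and it has full row rank because the plant is controllable. The pair $(\cA_F,C\bar S)$ is detectable. Indeed, on a trajectory with $u=0$ and $y=0$ one has $\dot\eta=\cA\eta$, so $\phi\to0$.

Choose $v_0\in\mathcal V$ with $Sv_0=x_0$. Then $\eta_t^\circ:=\eta_t+e^{\cA t}v_0$ lies in $\mathcal V$, and $x_t=S\eta_t^\circ$. Since $(A_s,b_s)$ is controllable, $e^{\cA t}v_0$ and its derivative are fixed linear functions of $\chi_t$. After multiplication by $I-\Xi^\dagger\Xi$, the samples of $\eta,\dot\eta$ thus coincide with those of $\eta^\circ,\dot\eta^\circ$.

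The components of $\phi_t=F_1\eta_t^\circ$ and $\chi_t$ are linearly independent functions. Otherwise $\alpha^\top\phi_t$ would be a linear function of $\chi_t$ for some $\alpha\ne0$. Applying $\Lambda(s)\det(sI-\cA_F)$ with $s=d/dt$ would give
$$\Lambda(s)\,\alpha^\top\mathrm{adj}(sI-\cA_F)\cB_F\,u=0.$$
This polynomial row is nonzero by controllability and has degree below $(q+1)N$, contrary to the excitation. The Gram matrix of the components is therefore positive definite, and so are its Riemann sums on fine grids. Hence $\mathrm{im}(E_0)=\mathcal V$, the algorithm finds a matrix $F_1$ as above, and $\Phi_0$ has full row rank.

Since $\Phi_1=\cA_F\Phi_0+\cB_FU_0$ and $Y_0=C\bar S\Phi_0$, equation \eqref{PI} is Kleinman's iteration for $(\cA_F,\cB_F,C\bar S)$. For a stabilizable and detectable system, this iteration converges from any stabilizing gain to the unique positive semidefinite Riccati solution \cite{Kleinman,LinHuang}. By \eqref{inter}, that solution is $\bar S^\top P\bar S$. Thus $K^\circ=K_xSF_1^\top F_1$, which is exact. Since $F_1^\top F_1$ is an orthogonal projector, $\|K^\circ\|_F\le\|K_xS\|_F$. The bound now follows from Lemma \ref{le1}(a), \eqref{Jstar} and \eqref{SS}.
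\end{proof}

Combining Lemmas \ref{le3} and \ref{le4}, Proposition \ref{pr1} and Lemma \ref{le1}(c) gives the first half of the main result.

\begin{theorem}[Sufficiency]\label{thmA}
For every $\eps\in(0,1)$ there are $c>0$ and $n_0$, depending only on $\Omega$ and $\eps$, such that the following holds for $n\ge n_0$. The bank \eqref{poles} has dimension at most $(1+\eps)(m+p)\rho n$ and provides a substitute state for every plant in $\mathscr P_n$. With noise-free data as in Proposition \ref{pr1}, Algorithm \ref{al1} converges to an exact gain satisfying
$$\cJ(K^\circ)\le(1+e^{-cn})\cJ^*,\qquad\cT(K^\circ)\le2+8n\cJ^*/\sigma.$$
\end{theorem}

\begin{remark}
The projection was introduced in \cite{Xie} to restore a rank condition. On an orthonormal bank it also designs the observer. All exact gains agree on $\mathcal V$ and have noise cost $\tr(B^\top PB)+\|K\|_F^2$, so the projected gain is the best among them.
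\end{remark}

\section{Necessity of the Redundancy}\label{sec4}
In this section $(\cA,\cB)$ is an arbitrary filter of dimension $D$, and $n\ge p+2$. Let $\mathscr P_n^0$ consist of the plants in $\mathscr P_n$ of order exactly $n$ with $A$ Hurwitz, $\|G\|_\infty\le1$ and $\|G\|_2\le1$. These plants are easy to control. The input $u=0$ has noise cost at most $1$. Its transient ratio is at most $2$, because the free response equals $y-Gu$ along the optimal trajectory. For $M\ge1$, consider the property
\begin{equation}\label{HM}
\text{every plant in $\mathscr P_n^0$ has an exact gain with }\cT(K)\le M.
\end{equation}

\subsection{Interpolation Conditions Forced by Exactness}
A weakly controllable mode hardly affects $G$, but it imposes a condition in one direction on every exact gain. The next lemma merges the conditions from different plants into a full $q\times q$ condition. This produces the factor $m+p$ in the lower bound.

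\begin{lemma}\label{le5}
Suppose that \eqref{HM} holds. Let $\{\mu_1,\dots,\mu_k\}\subset\Omega\setminus\{\frac34,1\}$ be a symmetric set of $k\le n-p-1$ distinct points, such that no $-\mu_i$ is an eigenvalue of $\cA$. Then there is $\mathbf K\in\R^{q\times D}$ for which $\mathbf O:=\mathbf K(sI-\cA)^{-1}\cB$ satisfies
\begin{equation}\label{interp}
\mathbf O(-\mu_i)=\frac{I_q}{1+\mu_i}\quad(i=1,\dots,k),\qquad\Big\|\frac{\mathbf O}{s+1}\Big\|_2\le C_0\sqrt M,
\end{equation}
where $C_0$ depends only on $m$ and $p$.
\end{lemma}

\begin{proof}
Fix $\beta\in\R^m$ and $\gamma\in\R^p$ with $\|\beta\|^2=\frac14$ and $\|\gamma\|^2=\frac74$. Call a tuple of nonzero vectors $\xi_1,\dots,\xi_k\in\mathbb C^p$ admissible if conjugate points $\mu_i$ carry conjugate vectors. Fix such a tuple in Steps 1--3.

\emph{Step 1: a plant with uncontrollable modes.} For $\mathrm{Re}\,\mu>0$ and $\mu\ne\frac34$, the matrix $N_\mu:=I_p+\gamma\gamma^\top/(\mu-\frac34)$ is invertible. Choose a real pair $(A_h,C_h)$ of order $n-1$ as follows. Each $-\mu_i$ is a simple eigenvalue, with an eigenvector that $C_h$ maps to $N_{\mu_i}^{-1}\xi_i$. The only other eigenvalue is $-1$, and $C_h$ maps its eigenspace bijectively onto $\R^p$. The pair is observable, so coordinates can be chosen with $A_h+A_h^\top+C_h^\top C_h=0$. Set
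\begin{equation}\label{limit}
A=\begin{bmatrix}-\frac34&-\gamma^\top C_h\\0&A_h\end{bmatrix},\qquad B=\begin{bmatrix}\beta^\top\\0\end{bmatrix},\qquad C=[\gamma,\ C_h].
\end{equation}
Then $P=I$ solves \eqref{ARE}, and the eigenvalues of $A_K$ are $-1$ and the $-\mu_i$. The transfer function $G=\gamma\beta^\top/(s+\frac34)$ satisfies $\|G\|_\infty<1$ and $\|G\|_2<1$. Direct multiplication gives
\begin{equation}\label{pred}
K_x=[\beta,0]=\beta\gamma^\top C(I-A)^{-1}.
\end{equation}
If $A_hv=-\mu v$, then $x=[\gamma^\top C_hv/(\mu-\frac34);\,v]$ satisfies $Ax=-\mu x$ and $Cx=N_\mu C_hv$. Thus $A$ has an eigenvector $x^i$ for $-\mu_i$ with $Cx^i=\xi_i$.

For $\mu=1$ one has $\|v\|^2=\|C_hv\|^2/2$ and $N_1\succeq I$. Hence every unit vector of $\R^p$ equals $Cx_0$ for some $x_0$ with $Ax_0=-x_0$ and $\|x_0\|\le6$.

\emph{Step 2: approximation within $\mathscr P_n^0$.} There is a sequence $(\tilde A_K,\tilde B,\tilde H)\to(A_K,B,C^\top)$ such that $\tilde A_K$ has the characteristic polynomial of $A_K$, and both $(\tilde A_K,\tilde B)$ and $(\tilde A_K,\tilde H)$ are controllable. To obtain it, join the Jordan blocks of the eigenvalue $-1$ by small superdiagonal entries. The matrix is then cyclic, so almost every input matrix makes it controllable. Define $\tilde P\succ0$, $\tilde A$ and $\tilde C$ by
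$$\tilde A_K\tilde P^{-1}+\tilde P^{-1}\tilde A_K^\top+\tilde B\tilde B^\top+\tilde H\tilde H^\top=0,\qquad\tilde A=\tilde A_K+\tilde B\tilde B^\top\tilde P,\qquad\tilde C=\tilde H^\top\tilde P.$$
Then $\tilde P\to I$, and $\tilde P$ solves \eqref{ARE} for $(\tilde A,\tilde B,\tilde C)$ with closed-loop matrix $\tilde A_K$. This plant is controllable. It is observable because $(\tilde A+\tilde H\tilde C,\tilde C)$ is similar to $(-\tilde A_K^\top,\tilde H^\top)$. The sequence converges to \eqref{limit}, so it eventually lies in $\mathscr P_n^0$.

\emph{Step 3: passage to the limit.} Let $\tilde O$ be the transfer functions of the gains supplied by \eqref{HM}. They lie in the finite-dimensional space $\mathscr O:=\{K(sI-\cA)^{-1}\cB:K\in\R^{m\times D}\}$. Apply Lemma \ref{le1}(b) to the vectors $x_0$ from Step 1. Since $(sI-\tilde A)^{-1}x_0\to x_0/(s+1)$ in $\|\cdot\|_2$ and $\|K_xx_0\|\le3$, this gives
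$$\Big\|\frac{\tilde O_yCx_0}{s+1}\Big\|_2\le6\sqrt M+3+o(1)\big(1+\|\tilde O_y\|_\infty\big).$$
Let $Cx_0$ run through the standard basis of $\R^p$. Norms on a finite-dimensional space are equivalent, so $\tilde O_y$ stays bounded. By \eqref{exact}, so does $\tilde O_u$. A subsequence thus converges to some $O\in\mathscr O$, with $\|O_y/(s+1)\|_2\le9\sqrt{pM}$. The limit of \eqref{exact} then gives
\begin{equation}\label{convex}
O_u=\frac{(\beta-O_y\gamma)\beta^\top}{s+\frac34},\qquad\Big\|\frac O{s+1}\Big\|_2\le20\sqrt{pM}.
\end{equation}
The matrix $\tilde A$ has a simple eigenvalue $\tilde s\to-\mu_i$ with eigenvector $\tilde x\to x^i$. Eventually $\tilde s$ is not an eigenvalue of $\cA$. Take the residue of \eqref{exact} at $\tilde s$. By controllability, the left eigenvector does not annihilate $\tilde B$, so $\tilde O_y(\tilde s)\tilde C\tilde x=\tilde K_x\tilde x$. In the limit, \eqref{pred} turns this into
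\begin{equation}\label{tang}
\ell_i(O)\,\xi_i=0,\qquad\ell_i(O):=4\beta^\top O_y(-\mu_i)-\frac{\gamma^\top}{1+\mu_i},\qquad i=1,\dots,k.
\end{equation}

\emph{Step 4: separation.} The set $\mathscr C$ of all $O\in\mathscr O$ satisfying \eqref{convex} is compact and convex, and it does not depend on the $\xi_i$. Its image under $(\ell_1,\dots,\ell_k)$ is a compact convex set in the real vector space of conjugation-compatible tuples of rows. Suppose that this image does not contain zero. Then some real linear functional, necessarily of the form $\sum_i\ell_i\xi_i$ with conjugation-compatible $\xi_i$, is strictly positive on it. By compactness, the $\xi_i$ can be perturbed to be all nonzero. But Step 3, applied to this admissible tuple, gives a point of $\mathscr C$ at which the functional vanishes.

Hence some $O\in\mathscr C$ has $\ell_i(O)=0$ for all $i$. Substituting into the identity in \eqref{convex} gives
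$$4\beta^\top O(-\mu_i)=\frac{[-\beta^\top,\gamma^\top]}{1+\mu_i},\qquad i=1,\dots,k.$$
As $\beta$ and $\gamma$ vary over their spheres, the rows $[-\beta^\top,\gamma^\top]$ span $\R^{1\times q}$. Fix $q$ independent ones, and let $\mathbf E$ be the matrix that they form. Stacking the corresponding rows $4\beta^\top O$ and multiplying on the left by $\mathbf E^{-1}$ yields \eqref{interp}.
\end{proof}

\subsection{Counting the Filter Poles}
Let $-\lambda_1,\dots,-\lambda_D$ be the eigenvalues of $\cA$, and put $a_j:=z(\lambda_j)$.

\begin{lemma}\label{le6}
Suppose that \eqref{HM} holds. Let $\varphi$ be a real harmonic polynomial, nonnegative on the closed disc, with $\varphi(\bar z)=\varphi(z)$. Then
$$\sum_{j=1}^D\varphi(a_j)\ge q(n-p-2)\max_{z(\Omega)}\varphi-C_\varphi(1+\ln M),$$
where $C_\varphi$ depends only on $\varphi$, $m$ and $p$.
\end{lemma}

\begin{proof}
Take $\mu_i$ and $\mathbf O$ as in Lemma \ref{le5}, and set $g(s):=\det(I_q+(s-1)\mathbf O(s))$. The matrix inside the determinant has a proper realization with state matrix $\cA$. Hence $g(s)\det(sI-\cA)$ is a polynomial of degree at most $D$. Moreover, $g=1$ at $s=1$, and \eqref{interp} shows that $g$ vanishes to order at least $q$ at each $-\mu_i$. In the variable $z$, therefore,
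$$g=\prod_{j=1}^D\frac{1-\alpha_jz}{1-a_jz},$$
where the list $\alpha_1,\dots,\alpha_D\in\mathbb C$ contains each $z(\mu_i)$ at least $q$ times.

Jensen's formula gives $\langle\ln|g|\rangle\ge0$, so $\langle|\ln|g||\rangle\le2\langle\ln^+|g|\rangle$. On the imaginary axis,
$$\ln^+|g|\le q\ln(1+|s-1|)+q\ln(1+\|\mathbf O\|_F).$$
The mean $\langle\cdot\rangle$ corresponds to the measure $d\omega/(\pi(1+\omega^2))$. The first term thus has a finite mean, and $\langle\|\mathbf O\|_F^2\rangle\le2C_0^2M$. Concavity of the logarithm gives
$$\langle|\ln|g||\rangle\le C_1(1+\ln M),\qquad C_1=C_1(m,p).$$
Put $\alpha_j':=\alpha_j$ if $|\alpha_j|\le1$, and $\alpha_j':=1/\bar\alpha_j$ otherwise. On the circle, this replacement changes $\ln|g|$ by a constant. For $l\ge1$, the $l$-th Fourier coefficient of $\ln|g|$ is therefore $\frac1{2l}\sum_j(a_j^l-(\alpha_j')^l)$. Consequently,
$$\Big|\sum_ja_j^l-\sum_j(\alpha_j')^l\Big|\le2lC_1(1+\ln M).$$
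The same bound holds for $l=0$, because both lists have $D$ entries. Expanding $\varphi$ in powers of $z$ and $\bar z$, and then using $\varphi\ge0$, gives
$$\sum_j\varphi(a_j)+C_\varphi(1+\ln M)\ge\sum_j\varphi(\alpha_j')\ge q\sum_{i=1}^k\varphi(z(\mu_i)).$$
Finally, $\Omega$ has no isolated points. One may therefore choose $k\in\{n-p-2,n-p-1\}$ points as in Lemma \ref{le5}, all arbitrarily close to a maximizer of $\varphi\circ z$ or to its conjugate. The constant $C_\varphi$ does not depend on this choice.
\end{proof}

\begin{theorem}[Necessity]\label{thmB}
For every $\eps\in(0,1)$ there are $c>0$ and $n_0$, depending only on $m$, $p$, $\Omega$ and $\eps$, such that the following holds for $n\ge n_0$. For every filter of dimension $D\le(1-\eps)(m+p)\rho n$, there is a plant in $\mathscr P_n^0$ for which every exact gain, if one exists, satisfies
$$\cT(K)\ge e^{cn},\qquad\cJ(K)\ge e^{cn}\ge e^{cn}\cJ^*.$$
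\end{theorem}

\begin{proof}
Take the polynomials of Lemma \ref{le2} with $\rho'=(1-\eps/2)\rho$, and add the corresponding inequalities of Lemma \ref{le6}. Their left sides sum to $D$. Thus \eqref{HM} implies
$$D\ge(1-\eps/2)q\rho(n-p-2)-C_2(1+\ln M),$$
with $C_2$ independent of $n$, $M$ and the filter. For small $c$ and large $n$, this contradicts $D\le(1-\eps)q\rho n$ when $M=e^{2cn}$. Hence some plant in $\mathscr P_n^0$ has $\cT(K)>e^{2cn}$ for all exact gains. Lemma \ref{le1}(c) gives $\cJ(K)\ge e^{cn}$ for large $n$, and $\cJ^*\le\|G\|_2^2\le1$.
\end{proof}

Theorems \ref{thmA} and \ref{thmB} together solve Problem \ref{P1} to leading order.

\begin{corollary}[Critical dimension]\label{cor}
Under Assumption \ref{as1}, for every fixed $M>1$,
$$\lim_{n\to\infty}\frac{D_n(M)}n=(m+p)\rho.$$
\end{corollary}

The same theorems show that the best worst-case transient ratio of exact gains on $\mathscr P_n^0$ drops from exponential to $O(n)$ across this threshold.

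\begin{remark}[Relationship to \cite{Xie,Chen1,Chen2}]
The controllers in these works apply an exact gain to a filter with at most $(m+p)n$ driven states. Since $\rho>1$, Theorem \ref{thmB} applies to them for every choice of filter poles. The autonomous replica in \cite{Xie} adds a fixed square-integrable term to the closed-loop response. This term does not change the noise cost. Nor can it lower the transient ratio, as one sees by letting $\|x_0\|\to\infty$.
\end{remark}

\begin{remark}
Lemma \ref{le6} is a quantitative use of Bode's gain-phase relation. Comparing the phases of two all-pass functions is also the basic principle of the theory of Toeplitz kernels \cite{MP}.
\end{remark}

\section{Further Discussion}\label{sec5}

\textbf{Well-conditioned plants and other linear features.}
Theorem \ref{thmB} uses exact gains, time-invariant filters and weakly controllable plants. For state reconstruction, the threshold remains when all three are given up, although the loss proved below it is then only a constant factor.

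Let $\mathscr B_n$ consist of the plants in $\mathscr P_n$ with $\Pi P=(p/m)I$. All their LQG characteristic values \cite{JS} are equal, so no state is nearly uncontrollable or nearly unobservable. Let $\mathcal L:L_2(-\infty,0;\R^q)\to\R^D$ be any bounded linear map chosen independently of the plant. This includes the state at time $0$ of a stable time-varying filter, and windowed integrals of the data.

Define $\mathcal U(\mathcal L)$ as the supremum of $x_0^\top\Pi^{-1}x_0$ over all plants in $\mathscr B_n$ and all their square-integrable past trajectories for which $\mathcal L(w+d)=0$ for some $d$ with $\|d\|_{L_2}\le1$. Under noise of unit energy, no decoder can distinguish such a trajectory from rest. Keeping the entire past would give the value $1$, because $x_0^\top\Pi^{-1}x_0$ is the least energy of a past $w$ that reaches $x_0$.

\begin{proposition}\label{propC}
For every $\eps\in(0,1)$ there is $c>0$ such that the following assertions hold for all sufficiently large $n$.
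\begin{itemize}
\item[\textup{(a)}] The state of the bank \eqref{poles} satisfies $\mathcal U(\mathcal L)\le1+e^{-cn}$.
\item[\textup{(b)}] Every $\mathcal L$ with $D\le(1-\eps)(m+p)\rho n$ satisfies $\mathcal U(\mathcal L)\ge1+\eps$.
\end{itemize}
\end{proposition}

\begin{proof}
For (a), $\|\mathcal L\|=1$ because the bank is orthonormal. The identity $x_0=S\mathcal Lw$ holds for trajectories that start from rest. By controllability, these approximate every square-integrable past trajectory. Hence $x_0=-S\mathcal Ld$. Now apply \eqref{SS} with $Z=(1+m/p)\Pi$, and Lemma \ref{le4}.

For (b), we use a trace argument of the kind introduced by Landau \cite{Landau}. Let $k\in\{n-1,n\}$ be even. For $\mu\in\Omega$, take a controllable pair $(A_d,b_d)$ with characteristic polynomial $((s+\mu)(s+\bar\mu))^{k/2}$ and $A_d+A_d^\top+b_db_d^\top=0$. For $e=[e_u;e_y]\in\{\pm q^{-1/2}\}^q$, consider
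$$A=A_d+\tfrac pqb_db_d^\top,\qquad B=b_de_u^\top,\qquad C=e_yb_d^\top.$$
This plant is minimal, with $\Pi=I$, $P=(p/m)I$ and $A_L=A_d$, so it lies in $\mathscr B_n$. It has the past trajectories $x_t=e^{-A_d^\top t}x_0$, $w_t=eb_d^\top x_t$, for which $\|w\|_{L_2}=\|x_0\|$.

Reverse time, take Laplace transforms, complexify, and pass to the circle by the standard unitary map. These trajectories become $ef$ with $f\in H_2\ominus\Psi H_2$. Here $H_2$ is the Hardy space, and $\Psi$ is the Blaschke product with $k/2$ zeros at each of $z(\mu)$ and $z(\bar\mu)$. Let $\mathsf P$ be the orthogonal projector onto the image of $(\ker\mathcal L)^\perp$. Taking $d=-\mathsf Pw$ and rescaling shows that
\begin{equation}\label{frame}
\|\mathsf P(ef)\|^2\ge\|f\|^2/\mathcal U(\mathcal L).
\end{equation}
The projector onto $H_2\ominus\Psi H_2$ is $\mathsf Q=\mathsf P_+-\Psi\mathsf P_+\bar\Psi$, where $\mathsf P_+$ projects onto $H_2$. The diagonal of its kernel is $|\Psi'|=kh_{z(\mu)}$. Let $\mathsf Q$ act componentwise on vectors.

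Take $\varphi_l$ from Lemma \ref{le2}, let $\psi_l$ be multiplication by $\sqrt{\varphi_l}$, and let $\mathsf Q_l$ correspond to a point $\mu$ maximizing $\varphi_l\circ z$. The average of $ee^\top$ over all sign choices is $I_q/q$. Averaging \eqref{frame} therefore gives, in the Hilbert--Schmidt norm,
$$\|\mathsf P\mathsf Q_l\psi_l\|_{HS}^2\ge\frac{qk}{\mathcal U(\mathcal L)}\max_{z(\Omega)}\varphi_l.$$
Since $\sqrt{\varphi_l}$ is smooth, its commutator with $\mathsf P_+$ is Hilbert--Schmidt. Its commutator with $\mathsf Q_l$ has at most twice that norm. Thus $\|\mathsf P\mathsf Q_l\psi_l\|_{HS}\le\|\mathsf P\psi_l\|_{HS}+C_l$, with $C_l$ independent of $n$ and $\mathcal L$. Also, $\sum_l\|\mathsf P\psi_l\|_{HS}^2=\tr\mathsf P\le D$. Minkowski's inequality yields
$$\sqrt{qk\rho'/\mathcal U(\mathcal L)}\le\sqrt D+O(1).$$
Choosing $\rho'>(1-\eps^2)\rho$ proves (b).
\end{proof}

\textbf{Scope of the results.}
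The training data in Theorem \ref{thmA} are noise-free, and noise enters only when the controller is used. The sensitivity of the rank decision in Algorithm \ref{al1} to noisy data is not analyzed. Theorem \ref{thmB} is a worst-case statement about filters fixed before the plant is known. It does not cover inexact gains, resets of the controller state \cite{Reset}, or filters redesigned after identification, for which the $n$ states of the Kalman filter suffice. The factor $(m+p)\rho$ is therefore the price of fixing the filter in advance.

\section{Examples}\label{sec6}
Both examples are closed-form calculations.

\subsection{Damping and Bandwidth Specifications}
Let $\Omega=\{\mu:\omega_1\le|\mu|\le\omega_2,\ \mathrm{Re}\,\mu\ge\zeta|\mu|\}$ with $0<\zeta\le1$ and $0<\omega_1<\omega_2$. For $\zeta'=\mathrm{Re}\,\mu/|\mu|$ and $\omega=|\mu|e^t$,
$$\omega\tau_\mu(\omega)=\frac{\zeta'\cosh t}{\sinh^2t+\zeta'^2},\qquad\rho=\frac1\pi\int_0^\infty\max_{\mu\in\Omega}\omega\tau_\mu(\omega)\,\frac{d\omega}\omega.$$
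The first expression decreases in $|t|$, so its maximum is $1/\zeta$ for $\omega\in[\omega_1,\omega_2]$. With $v=\sinh|t|$, each of the two remaining frequency ranges contributes
$$\int_0^\infty\max_{\zeta\le\zeta'\le1}\frac{\zeta'}{v^2+\zeta'^2}\,dv=\frac\pi2+\frac12\ln\frac1\zeta.$$
This proves \eqref{sector}. Table \ref{ta1} lists the resulting number of filter poles per channel and per plant state. The conventional filter uses one.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}\hline
&$\omega_2/\omega_1=10$&$\omega_2/\omega_1=100$&$\omega_2/\omega_1=1000$\\\hline
$\zeta=1$&1.73&2.47&3.20\\\hline
$\zeta=0.5$&2.69&4.15&5.62\\\hline
$\zeta=0.1$&9.06&16.39&23.72\\\hline
\end{tabular}
\caption{The redundancy factor $\rho$.}\label{ta1}
\end{table}

\subsection{A Single-Output Plant with the Conventional Filter}
Take $m=p=1$, $\beta=1/2$ and $\gamma=\sqrt7/2$ in \eqref{limit}. Let $(A_h,C_h)$ be observable and normalized as there, with characteristic polynomial $(s+10)^{n-1}$. With a filter polynomial $\Lambda$ of degree $n$, the gain of \cite{Xie} has $O_y=K_x(sI-A+L_\Lambda C)^{-1}L_\Lambda$, where $L_\Lambda$ assigns the observer polynomial $\Lambda$. Equation \eqref{pred} and the resolvent identity give
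$$O_y(s)=\frac{\beta\gamma}{1-s}\left(1-\frac{\Lambda(1)\det(sI-A)}{\Lambda(s)\det(I-A)}\right).$$
For $\Lambda=(s+1)^n$, this yields $O_y(0)=\frac{\sqrt7}4\big(1-\frac67(\frac{20}{11})^{n-1}\big)$. At $n=30$, a constant sensor error is amplified by about $1.9\times10^7$ in $u+K_xx$, although the plant is stable and $\|G\|_\infty<1$. By continuity, the same occurs for all sufficiently close minimal plants. Theorem \ref{thmB} shows that, for large $n$, no other choice of $\Lambda$ avoids exponential growth on the whole class.

\section{Conclusion}\label{sec7}
For stable linear time-invariant filters fixed in advance and gains that reproduce the optimal state feedback, the critical dimension of a substitute state is asymptotically $(m+p)\rho n$. Above it, an orthonormal bank with poles spaced according to the largest group delay lets projected PI recover LQG performance, for noise matched to the weights, from noise-free data. Below it, every such filter suffers an exponential loss on some stable plant. Two questions remain open: the width of the transition around $(m+p)\rho n$, and the amount of noisy data needed to attain the guarantee of Theorem \ref{thmA}.

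\begin{thebibliography}{99}
\bibitem{Lewis} F. L. Lewis and K. G. Vamvoudakis. Reinforcement learning for partially observable dynamic processes: Adaptive dynamic programming using measured output data. \emph{IEEE Trans. Syst., Man, Cybern. B}, 41, 2011.
\bibitem{XieDT} J. Xie, Y.-H. Ni, Y. Yang and B. Xu. An efficient data-driven framework for linear quadratic output feedback control. arXiv:2508.20748.
\bibitem{Kreis} G. Kreisselmeier. Adaptive observers with exponential rate of convergence. \emph{IEEE Trans. Automat. Control}, 22, 1977.
\bibitem{Rizvi} S. A. A. Rizvi and Z. Lin. Reinforcement learning-based linear quadratic regulation of continuous-time systems using dynamic output feedback. \emph{IEEE Trans. Cybern.}, 50, 2020.
\bibitem{LinHuang} Lin and Huang. A new approach to the data-driven output-based LQR problem of continuous-time linear systems. Preprint, 2025.
\bibitem{LiYi} W. Li, B. Yi, P. J. Antsaklis and H. Lin. Data-driven linear quadratic control using output-feedback via non-minimal realization. arXiv:2605.16752.
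\bibitem{Xie} J. Xie, Y.-H. Ni, Y. Yang and B. Xu. Data-enabled policy and value iteration for continuous-time linear quadratic output feedback control. arXiv:2603.14386.
\bibitem{Chen1} Q. Chen, M. Liu, L. Wang, Z. Lin and M. Fu. Reinforcement learning-based output feedback LQR for continuous-time MIMO systems. arXiv:2608.11750.
\bibitem{Chen2} Q. Chen, M. Liu, L. Wang, Z. Lin and M. Fu. A new approach of state parametrization for data-driven output feedback LQR. arXiv:2612.30533.
\bibitem{Bosso} A. Bosso, M. Borghesi, A. Iannelli, B. Yi and G. Notarstefano. Data-driven stabilization of continuous-time LTI systems from noisy input-output data. arXiv:2511.11417.
\bibitem{Lee} B. D. Lee, A. Tsiamis, N. Matni, M. Morari and J. Lygeros. The fragility of learning LQG controllers. arXiv:2604.24442.
\bibitem{Heuberger} P. S. C. Heuberger, P. M. J. Van den Hof and B. Wahlberg, editors. \emph{Modelling and Identification with Rational Orthogonal Basis Functions}. Springer, 2005.
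\bibitem{LiMo} J. Li, Y. Lu, Y. Mo and J. Chen. Identification with orthogonal basis functions: Convergence speed, asymptotic bias, and rate-optimal pole selection. arXiv:2512.21096.
\bibitem{ZDG} K. Zhou, J. C. Doyle and K. Glover. \emph{Robust and Optimal Control}. Prentice Hall, 1996.
\bibitem{JS} E. A. Jonckheere and L. M. Silverman. A new set of invariants for linear systems: Application to reduced order compensator design. \emph{IEEE Trans. Automat. Control}, 28, 1983.
\bibitem{Shtarkov} Yu. M. Shtarkov. Universal sequential coding of single messages. \emph{Probl. Inf. Transm.}, 23, 1987.
\bibitem{Engel} R. Engel and G. Kreisselmeier. A continuous-time observer which converges in finite time. \emph{IEEE Trans. Automat. Control}, 47, 2002.
\bibitem{Han} S. H. Han, W. H. Kwon and P. S. Kim. Receding-horizon unbiased FIR filters for continuous-time state-space models without a priori initial state information. \emph{IEEE Trans. Automat. Control}, 46, 2001.
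\bibitem{Kleinman} D. L. Kleinman. On an iterative technique for Riccati equation computations. \emph{IEEE Trans. Automat. Control}, 13, 1968.
\bibitem{MP} N. Makarov and A. Poltoratski. Beurling--Malliavin theory for Toeplitz kernels. \emph{Invent. Math.}, 180, 2010.
\bibitem{Landau} H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.}, 117, 1967.
\bibitem{Reset} Optimal output regulation from input-output data via controller-state reset. arXiv:2612.46625.
\end{thebibliography}

\end{document}
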